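# Reading Every Feature Is Order-Optimal: Black-Box AUC Maximization with Very Sparse Scorers at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbalanced classification calls for sparse scorers with a large area under the ROC curve (AUC), sometimes when the features are hidden and only scores can be queried. For this setting, Wang, Liu and Gu gave a zeroth-order hard-thresholding method that converges linearly up to a tolerance. We study the cost of removing the tolerance. Let scores be linear in $d$ hidden features, and let the output compete with the best scorer of the same sparsity $k$. For $k\ge2$, large $d\ge(k\log d)^{200}$ and $\varepsilon\le(k\log d)^{-14}$, we prove that accuracy $\varepsilon$ takes $\Theta(kd\log d/\varepsilon^2)$ score queries. This holds for the AUC and, with well-conditioned sub-Gaussian features, for its squared surrogate. The lower bound allows dense, adaptive and repeated queries, while the upper bound simply reads every feature of a random sample. In the same range, on training sets with $n\ge(k\log d)^{30}$ examples per class, the complexity for the AUC is $\Theta(d\min\{n,k\log d/\varepsilon^2\})$. The proof develops a second moment method for adaptive linear measurements.

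## 1 INTRODUCTION

The AUC measures how often a scorer ranks a positive example above a negative one. It does not depend on the class proportions, which makes it a standard objective for imbalanced data. In high dimension one also wants the scorer to use few features.

Wang, Liu and Gu (2026) introduced the black-box version of this problem, where the learner sees scores but no gradients. Their algorithm, ZO-SCHT, combines a compositional form of the squared AUC loss with zeroth-order estimation and hard thresholding. With $q$ random directions, step size $\eta$ and restricted strong convexity constant $\alpha$, it uses $O(\frac{q}{\alpha\eta}\log\frac1\varepsilon)$ evaluations to bring the mean squared error below $\varepsilon$ plus a tolerance. The tolerance does not shrink as the algorithm runs, so the cost of solving the sparse problem itself was left open.

We study this cost in the model of their Section 5.2, where a score is a linear combination of hidden features. One strategy ignores zeroth-order optimization altogether. It recovers each feature of an example with one query, and does so for as many examples as a white-box learner needs. One might expect to do better, since a query can mix many features and later queries can focus on the promising ones. In sparse mean estimation, adaptivity does save a logarithmic factor. We show that for very sparse AUC maximization at high accuracy, no strategy saves more than a constant factor.

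Our contributions are as follows.

- We prove that $\Theta(kd\log d/\varepsilon^2)$ queries are necessary and sufficient to find an $\varepsilon$-optimal $k$-sparse scorer, for $k\ge2$, large $d\ge(k\log d)^{200}$ and $\varepsilon\le(k\log d)^{-14}$. The hard features are nearly isotropic and nearly Gaussian. To our knowledge, this is the first query lower bound for the problem.
- In the same range, we transfer the bound to training sets with $n\ge(k\log d)^{30}$ examples per class and restricted condition number below 4. Solving such a problem to statistical accuracy takes $\Omega(nd)$ queries, the order needed to read all the data.
- We give a second moment argument that applies when the learner chooses arbitrary linear measurements and returns to earlier examples. This argument supplies the factor $\log d$.

## 2 RELATED WORK

**AUC Maximization.** Ying et al. (2016) wrote the squared AUC loss as a saddle point problem. Yang et al. (2020) gave a pointwise form suited to hard thresholding. ZO-SCHT builds on this line and on the zeroth-order hard thresholding of de Vazelhes et al. (2022). These works prove upper bounds.

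**Limited Attribute Observation.** When only a few coordinates of each example may be read, Cesa-Bianchi et al. (2011) showed that regression needs $\Omega(d/\varepsilon)$ attributes. Hazan and Koren (2012) obtained $\Omega(d/\varepsilon^2)$ for ridge regression with $\varepsilon=\Omega(d^{-1/2})$. Cao et al. (2026) give regret lower bounds for the online sparse problem. Score queries are stronger, since they may be dense and have no per-example limit.

**Adaptive Sensing.** Arias-Castro et al. (2013) showed that $N$ adaptive noisy measurements of a $k$-sparse mean leave squared error $\Omega(kd/N)$. Acharya et al. (2022) showed that adaptivity removes the logarithm paid by nonadaptive methods. Arguments of this kind give our Proposition 3, which lacks the factor $\log d$. Saad-Falcon et al. (2025) prove a lower bound for estimating a dense principal component from two measurements per sample.

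The closest work is by Castro, Lugosi and Savalle (2014), who detect $k$ Gaussian coordinates with pairwise correlation $\rho$ by adaptive coordinate queries. For small $\rho$, their necessary budget has order $d/(k^2\rho^2)$ and their sufficient budget has order $d\log(d/k)/(k\rho^2)$. They ask whether the lower bound is loose. In our parameter range, Proposition 2 reaches the order of their sufficient budget, even for linear queries. It concerns a bipartite, non-Gaussian analogue of their model.

Our planted density adapts the correlated-pair distributions of Dagan and Shamir (2018). The second moment method is classical (Ingster and Suslina, 2003). Truncation of adaptive processes is used in the lower bounds of Raz (2017) and Simchowitz et al. (2018).

## 3 METHOD

### 3.1 Preliminaries and Notations

A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $w_A$ for the restriction of $w$ to $A\subseteq[d]$, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between uses. We set
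$$\Lambda=k\log d.$$

An *instance* is a pair of distributions for the hidden feature vectors $\phi^+,\phi^-\in\mathbb R^d$ of the two classes. With independent draws and $\zeta=\phi^+-\phi^-$, define
$$\mathrm{AUC}(w)=\Pr(\langle w,\zeta\rangle>0)+\tfrac12\Pr(\langle w,\zeta\rangle=0),\qquad F(w)=\mathbb E(1-\langle w,\zeta\rangle)^2 .$$

The learner has an unlimited supply of independent examples of each class. A *score query* names an example and any $w\in\mathbb R^d$, and returns $\langle w,\phi\rangle$ exactly. Algorithms may be randomized, adaptive and computationally unbounded. They must output a $k$-sparse vector $\hat w$. The output is *$\varepsilon$-optimal* if its objective is within $\varepsilon$ of the best value over $k$-sparse vectors.

For a training set with $n$ examples per class, $\mathrm{AUC}_n$ and $F_n$ denote the averages over all $n^2$ pairs. Minimizing $F_n$ over $k$-sparse vectors is problem (1) of Wang, Liu and Gu (2026) for these scores.

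**Definition 1. (Well-Conditioned Instance)** *An instance is well conditioned if every $3k$-sparse unit vector $u$ satisfies*
$$\mathbb E\langle u,\zeta\rangle^2\ge1,\qquad \mathbb E\exp(\langle u,\zeta\rangle^2/20)\le2 .$$

### 3.2 Hard Instance

Let $2\le k\le d$, $r=\lfloor k/2\rfloor$ and $D=\lfloor d/(2r)\rfloor$. Fix $2r$ disjoint groups of $D$ coordinates. Call the coordinates in the first $r$ groups *left* and all others *right*. An *edge* is a pair $e=\{i,l\}$ with one coordinate on each side, and $\sigma_e(z)=\operatorname{sgn}(z_i)\operatorname{sgn}(z_l)$.

A *planted set* $\theta$ contains one coordinate from each group, and hence $r^2$ edges. For $0<\rho\le1/(4k^2)$, let $z$ have density
$$1-\rho\sum_{e\subseteq\theta}\sigma_e(z)\tag{1}$$
with respect to $\mathcal N(0,I_d)$. The instance is
$$\phi^+=k^{-1/2}\mathbf 1+z,\qquad \phi^-\sim\mathcal N(0,I_d).\tag{2}$$
All features are equally useful on their own. The planted features are better together because their noise partly cancels.

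**Proposition 1.** *(Proof in Appendix C) There is an absolute constant $c_0>0$ such that instance (2) has the following properties.*

*(a) It is well conditioned, and $3.8\le u^\top\nabla^2F\,u\le10.2$ for every $3k$-sparse unit vector $u$.*

*(b) Every $k$-sparse $w$ has $F(w)\ge\frac23-\frac2\pi\rho r\|w_\theta\|^2$. If also $w_\theta=0$, then $\mathrm{AUC}(w)\le\Phi(1/\sqrt2)$.*

*(c) Some $k$-sparse $w^\circ$ of norm $1/3$ has*
$$\mathrm{AUC}(w^\circ)\ge\Phi(1/\sqrt2)+c_0\rho k,\qquad F(w^\circ)=\tfrac23-\Gamma,\quad\text{where }\ \Gamma=\frac{4\rho r^2}{9\pi k}\ge c_0\rho k .$$

### 3.3 Adaptive Score Queries

By Proposition 1, an accurate output must use a planted coordinate. Our main technical result bounds the cost of finding even one.

**Proposition 2.** *(Proof in Appendix D) Let $k\ge2$, let $d\ge\Lambda^{200}$ exceed an absolute constant, and let $\rho\le\Lambda^{-13}$. Draw $\theta$ uniformly. If an algorithm makes at most*
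$$\frac{d\log d}{4000\,k\rho^2}$$
*score queries to instance (2), then $\Pr(\hat w_\theta\ne0)\le1/10$.*

The usual second moment calculation needs measurements fixed in advance. Here the learner chooses them from the data. With dense queries, it can also correlate the likelihoods of disjoint planted sets.

The proof has three steps. First, we show that each edge can be made strongly correlated with only a few others, as long as their endpoints have not been measured heavily. Second, we stop the likelihood ratios at suitable times and bound a weighted second moment in terms of itself. Third, we use this bound to show that stopping rarely occurs.

### 3.4 Algorithm

The matching algorithm is nonadaptive. We count only its queries, and its last step may use exhaustive search.

> **Algorithm 1: Read Every Feature**
>
> **Input:** sparsity $k$, accuracy $\varepsilon$, objective (AUC or $F$).
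>
> 1. Draw $m=\lceil Ck\log(2d/k)/\varepsilon^2\rceil$ independent positive–negative pairs.
> 2. Query each drawn example at all $d$ coordinate vectors.
> 3. Output a $k$-sparse optimizer of the objective averaged over the $m$ pairs.

## 4 QUERY COMPLEXITY ANALYSIS

### 4.1 Basic assumptions

**Assumption 1:** The dimension $d$ exceeds an absolute constant, and
$$k\ge2,\qquad d\ge(k\log d)^{200},\qquad 0<\varepsilon\le(k\log d)^{-14}.$$

This allows $k$ to grow as a small power of $d$. We have not optimized the exponents.

### 4.2 Main Theorem

**Theorem 1.** *(Proof in Appendix E.1)*

*(i) Under Assumption 1, consider any algorithm making at most $c\,kd\log d/\varepsilon^2$ score queries. There is a well-conditioned instance on which, with probability at least $9/10$, its output is $\varepsilon$-optimal neither for the AUC nor for $F$.*

*(ii) For all $1\le k\le d$ and $0<\varepsilon<1$, Algorithm 1 makes $O(kd\log(2d/k)/\varepsilon^2)$ queries and is $\varepsilon$-optimal with probability at least $9/10$. This holds on every instance for the AUC, and on every well-conditioned instance for $F$.*

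**Remark 1.** The condition $k\ge2$ is needed. For $k=1$, regard the $2d$ signed coordinate scorers as bandit arms, with two queries per pull. Median elimination finds an $\varepsilon$-best arm among $A$ arms with rewards in $[0,1]$, with probability $9/10$, in $O(A/\varepsilon^2)$ pulls (Even-Dar et al., 2006). Thus $O(d/\varepsilon^2)$ queries suffice for the AUC when $k=1$.

**Corollary 1.** *(Proof in Appendix E.2) Let Assumption 1 hold and let $n\ge\Lambda^{30}$. Consider any algorithm making at most*
$$c\,d\min\{n,\ k\log d/\varepsilon^2\}$$
*queries. There is a training set with $n$ examples per class such that:*

*(a) $3\le u^\top\nabla^2F_n\,u\le11$ for every $3k$-sparse unit vector $u$;*

*(b) with probability at least $4/5$, the output is $\varepsilon$-optimal neither for $\mathrm{AUC}_n$ nor for $F_n$, and $\|\hat w-w^*\|^2\ge1/27$ for every minimizer $w^*$ of $F_n$ over $k$-sparse vectors.*

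*Conversely, $O(d\min\{n,k\log d/\varepsilon^2\})$ queries give an $\varepsilon$-optimal output for $\mathrm{AUC}_n$ with probability $9/10$ on every such training set.*

**Remark 2 (Consequence for ZO-SCHT).** An iteration of ZO-SCHT uses $2q+2$ function values, each computable from one score. Apply Corollary 1 with $\varepsilon=\sqrt{\Lambda/n}$. For every choice of tuning parameters with $(2q+2)T\le cnd$, some training set satisfying (a) has $\mathbb E\|w_T-w^*\|^2\ge1/34$. Variance reduction, other gradient estimators and other thresholding rules face the same bound.

The comparator here has the same sparsity as the output. Wang, Liu and Gu also allow a sparser comparator, and our lower bounds do not address that relaxation.

Outside Assumption 1, the standard adaptive sensing argument gives the complexity up to the logarithm.

**Proposition 3.** *(Proof in Appendix E.3) Let $1\le k\le d/100$ and $0<\varepsilon\le c$. For either objective, an algorithm that is $\varepsilon$-optimal with probability $2/3$ on every well-conditioned instance needs $\Omega(kd/\varepsilon^2)$ queries.*

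## 5 CONCLUSION

For very sparse linear scorers at high accuracy, black-box AUC maximization takes $\Theta(kd\log d/\varepsilon^2)$ score queries, and reading every feature attains this order. The obstruction is a weak correlation among features that look identical individually. It remains open whether the factor $\log(2d/k)$ is necessary when $k$ is a larger power of $d$ or when $\varepsilon$ is constant.

## References

Acharya, J., Canonne, C. L., Sun, Z., and Tyagi, H. (2022). The role of interactivity in structured estimation. arXiv:2203.06870.

Arias-Castro, E., Candès, E. J., and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59.

Cao, X., Li, J., Liang, L., Xu, M., and Zhang, X. (2026). New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551.

Castro, R. M., Lugosi, G., and Savalle, P.-A. (2014). Detection of correlations with adaptive sensing. *IEEE Transactions on Information Theory*, 60.

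Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011). Efficient learning with partially observed attributes. *JMLR*, 12.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

de Vazelhes, W., Zhang, H., Wu, H., Yuan, X., and Gu, B. (2022). Zeroth-order hard-thresholding: Gradient error vs. expansivity. *NeurIPS*.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.

Hazan, E. and Koren, T. (2012). Linear regression with limited observation. *ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.

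Saad-Falcon, A., Ancelin, B., and Romberg, J. (2025). Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, W., Liu, D., and Gu, B. (2026). Zeroth-order stochastic compositional gradient descent: Towards black-box sparse AUC maximization. *AISTATS*.

Yang, Z., Zhou, B., Lei, Y., and Ying, Y. (2020). Stochastic hard thresholding algorithms for AUC maximization. *ICDM*.

Ying, Y., Wen, L., and Lyu, S. (2016). Stochastic online AUC maximization. *NeurIPS*.

# Supplementary Materials

## A Notations and Definitions

Appendix D uses the parameters
$$B=\frac{\log d}{10\rho^2},\qquad \tau=\frac1{\rho^2\Lambda^6},\qquad N=\lfloor DB/100\rfloor .$$
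Under the hypotheses of Proposition 2,
$$\frac B\tau\le\frac{\Lambda^7}{20},\qquad \tau\ge\Lambda^{20},\qquad \frac{\tau^2}B\ge\frac{20}\rho,\qquad \frac N\tau\le d^2,\qquad D\ge\frac d{2k}.\tag{3}$$
Throughout that appendix $d$ is sufficiently large. The symbol $o(1)$ denotes a quantity tending to zero as $d\to\infty$, uniformly in $k$, $\rho$ and the algorithm.

## B Auxiliary Lemmas

We use Hoeffding's inequality in the following form. For independent $X_j\in[-1,1]$ and a fixed vector $a$,
$$\Pr\Big(\Big|\sum_ja_j(X_j-\mathbb EX_j)\Big|>x\Big)\le2\exp\big(-x^2/(2\|a\|^2)\big).$$

**Lemma B.1 (Standard uniform convergence).** *Let $m\ge k\log(2d/k)$. Let $\widehat{\mathrm{AUC}}$ and $\hat F$ be averages over $m$ independent pairs, or over all pairs formed from $m$ independent examples per class. Put*
$$\delta_1=\sup_{\|w\|_0\le k}|\widehat{\mathrm{AUC}}(w)-\mathrm{AUC}(w)|,\qquad \delta_2=\sup_{\|w\|_0\le3k}\frac{|\hat F(w)-F(w)|}{1+\|w\|^2}.$$
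*Then $\mathbb E\delta_1\le C\sqrt{k\log(2d/k)/m}$. On well-conditioned instances $\mathbb E\delta_2$ obeys the same bound. On these instances, if $\delta_2\le1/4$, every $k$-sparse $w$ with $\|w\|>3$ has $F(w)>1$ and $\hat F(w)>1$.*

*Proof.* First take independent pairs. A class of VC dimension $V$ has expected uniform deviation at most $C\sqrt{V/m}$ (Vershynin, 2018, Theorem 8.3.23). If $k$-sparse homogeneous halfspaces shatter $V\ge k$ points, Sauer's lemma gives $2^V\le\binom dk(3V/k)^k$. Hence $V\le Ck\log(2d/k)$, which bounds $\mathbb E\delta_1$.

For a unit vector $(w_0,w)$ with $w$ being $3k$-sparse, $(w_0-\langle w,\zeta\rangle)^2$ has bounded subexponential norm. By Bernstein's inequality, its average deviates by more than $x$ with probability at most $2\exp(-cm\min\{x,x^2\})$. On each support, the norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net of the sphere. These nets can be chosen with $\exp(Ck\log(2d/k))$ points in total. A union bound and integration bound $\mathbb E\delta_2$.

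The all-pairs average is the mean of $m$ averages over independent pairs, one for each cyclic shift (Hoeffding, 1963). The same bounds follow by convexity.

Finally, $(1-a)^2\ge a^2/2-1$ gives $F(w)\ge\|w\|^2/2-1$. If $\delta_2\le1/4$, then $\hat F(w)\ge\|w\|^2/4-5/4$. ∎

## C Proof of Proposition 1

Under (1), $z$ has mean zero and unit variances. Its covariance is $-2\rho/\pi$ on the edges of $\theta$ and zero on all other pairs. Hence
$$F(w)=\Big(1-\frac{\langle\mathbf 1,w\rangle}{\sqrt k}\Big)^2+2\|w\|^2-\frac{4\rho}\pi\sum_{\text{edges }\{i,l\}\subseteq\theta}w_iw_l.\tag{4}$$
The last sum factors into a left sum times a right sum, so its absolute value is at most $r\|w_\theta\|^2/2$.

**(a)** For a $3k$-sparse unit vector $u$, the number $a=\langle\mathbf 1,u\rangle/\sqrt k$ has $a^2\le3$. By (4), $\mathbb E\langle u,\zeta\rangle^2\in[1.9,5.1]$, which gives the Hessian bounds. For $G\sim\mathcal N(0,2)$,
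$$\mathbb E\exp((a+G)^2/20)=\sqrt{5/4}\,\exp(a^2/16).\tag{5}$$
This is below $1.4$, and the density (1) is at most $5/4$. So Definition 1 holds.

**(b)** For $k$-sparse $w$, put $t=\langle\mathbf 1,w\rangle/\sqrt k$, so that $|t|\le\|w\|$. The first two terms of (4) sum to at least $(1-t)^2+2t^2\ge2/3$, which gives the bound on $F$. The coordinates of $z$ outside $\theta$ are independent standard Gaussians. Thus $w_\theta=0$ and $w\neq0$ give $\mathrm{AUC}(w)=\Phi(t/(\sqrt2\|w\|))\le\Phi(1/\sqrt2)$. Also $\mathrm{AUC}(0)=1/2$.

**(c)** Let $w^\circ$ equal $1/(3\sqrt k)$ on a $k$-set containing $\theta$ and zero elsewhere. Equation (4) gives $F(w^\circ)=2/3-\Gamma$, and $r\ge k/3$ gives $\Gamma\ge\rho k/64$.

For the AUC, set $\kappa^2=2k-2\in[k,2k]$ and
$$v(s)=\Phi\big((\sqrt k+s)/\kappa\big)+\Phi\big((\sqrt k-s)/\kappa\big).$$
The constant term of (1) contributes $\Phi(1/\sqrt2)$. For an edge term, condition on the absolute values $a,b$ of its two Gaussian coordinates and average over their signs. Its contribution is $\frac\rho4\mathbb E[v(|a-b|)-v(a+b)]$. For $s\ge0$,
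$$-v'(s)=\frac2\kappa\,\Phi'\Big(\frac{\sqrt k}\kappa\Big)\exp\Big(-\frac{s^2}{2\kappa^2}\Big)\sinh\frac{\sqrt k\,s}{\kappa^2}\ \ge\ \frac{\Phi'(1)}{\sqrt2\,k}\,s\exp(-s^2/4).$$
So each of the $r^2\ge k^2/9$ edges contributes at least $c\rho/k$. ∎

## D Proof of Proposition 2

### D.1 Posterior means

Fix the algorithm's random seed and the negative examples. These are independent of $\theta$ and the positive examples. Split each query into its left and right parts, and subtract the known mean. By (3), this gives at most $N$ queries, and we pad to exactly $N$. Number the positive examples in order of first use.

We may thus assume that at each step a deterministic algorithm chooses $j\le N$ and a vector $u$ supported on one side, and learns $\langle u,z_j\rangle$. Let $\mathcal F_t$ be generated by the first $t$ answers. Under the *null law* $\mathbb P_0$, the $z_j$ are independent standard Gaussian vectors. Define martingales with values in $[-1,1]^N$, and the *load* of a coordinate, by
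$$\xi_t(i)=\big(\mathbb E_0[\operatorname{sgn}z_{j,i}\mid\mathcal F_t]\big)_{j\le N},\qquad \chi_t(e)=\big(\mathbb E_0[\sigma_e(z_j)\mid\mathcal F_t]\big)_{j\le N},\qquad \ell_t(i)=\max_{s\le t}\|\xi_s(i)\|^2 .$$

**Lemma D.1.** *Under $\mathbb P_0$ and given $\mathcal F_t$, the left and right parts of $z_1,\dots,z_N$ are mutually independent. In particular, $\chi_t(\{i,l\})$ is the entrywise product of $\xi_t(i)$ and $\xi_t(l)$. A query to example $j$ changes only entry $j$ of these vectors. Moreover,*
$$\mathbb E_0\sum_i\ell_N(i)\le8N.$$

*Proof.* Let $\Pi_j$ be the orthogonal projection onto the span of the vectors applied so far to example $j$. Each query is determined by the past. By induction and Gaussian conditioning, the $z_j$ are conditionally independent with laws $\mathcal N(\Pi_jz_j,I-\Pi_j)$. Each $\Pi_j$ is block diagonal with respect to the two sides. This proves the first three claims.

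Put $p=(\Pi_j)_{ii}$ and $x=(\Pi_jz_j)_i$. If $p<1$, entry $j$ of $\xi_t(i)$ is $\xi=2\Phi(x/\sqrt{1-p})-1$, so $(1-p)\xi^2\le x^2$. Hence $\xi^2\le x^2+p$, which also holds when $p=1$.

A query that enlarges a span adds 1 to $\sum_j\operatorname{tr}\Pi_j$. It adds the square of a conditionally standard Gaussian to $\sum_j\|\Pi_jz_j\|^2$. Other queries change neither sum. Therefore $\mathbb E_0\sum_i\|\xi_N(i)\|^2\le2N$, and Doob's $L^2$ inequality gives the bound $8N$. ∎

Let $\alpha_t(\theta)=\rho\sum_{e\subseteq\theta}\chi_t(e)$, and define
$$L_t(\theta)=\prod_j\big(1-\alpha_t(\theta)_j\big),\qquad L_t(\theta,\theta')=\prod_j\big(1-\alpha_t(\theta)_j-\alpha_t(\theta')_j\big).$$
By Lemma D.1, $L_t(\theta)$ is the conditional expectation of the product of the densities (1). It is therefore the likelihood ratio of the first $t$ answers. The same holds for $L_t(\theta,\theta')$, with the two perturbations added in (1). Both are bounded positive $\mathbb P_0$-martingales with mean one.

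### D.2 Each edge has few links

An edge is *light* at time $t$ if both endpoints have load at most $B$. By Cauchy–Schwarz, a light edge satisfies
$$\|\chi_t(e)\|^2\le\|\chi_t(e)\|_1\le B.\tag{6}$$
Two edges $e,e'$, possibly equal, are *linked by time $t$* if, at some time $s\le t$, both are light and $|\langle\chi_s(e),\chi_s(e')\rangle|>\tau$. Let $V_t(e)$ be the set of endpoints of edges linked to $e$ by time $t$. Let $T_0$ be the first time at which $|V_t(e)|>\Lambda^{33}$ for some $e$, with $T_0=\infty$ if there is no such time.

**Lemma D.2.** $\mathbb P_0(T_0\le N)=o(1)$.

*Proof.* Write $\sigma(e)=(\sigma_e(z_j))_{j\le N}$. We establish three events, each of probability $1-o(1)$.

*(i) Each edge has at most $\Lambda^{16}$ checkpoints.* Stop $\chi_t(e)$ when $e$ first ceases to be light. The stopped martingale has squared norm at most $B+1$. Declare time 0 a checkpoint. Declare a new one whenever the martingale is farther than $\tau/(4\sqrt B)$ from its value at the preceding checkpoint.

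Martingale increments are orthogonal. So, given the past at any checkpoint, the expected number of later checkpoints is at most $16B(B+1)/\tau^2\le\Lambda^{14}/2$. The conditional probability of $\lceil\Lambda^{14}\rceil$ more is thus at most $1/2$. By iteration, more than $\Lambda^{16}$ checkpoints occur with probability at most $2^{-\Lambda^2/2}$. Take a union bound over at most $d^2$ edges.

*(ii) For all $s\le t\le N$, all $e$ light at time $s$, and all $e'$,*
$$|\langle\chi_s(e),\sigma(e')-\chi_t(e')\rangle|\le\tau/4 .$$
Condition on $\mathcal F_t$. By Lemma D.1, (6) and Hoeffding's inequality, each case fails with probability at most $2\exp(-\tau^2/(32B))\le2\exp(-1/(2\rho))$. There are at most $(N+1)^2d^4\le d^8\rho^{-4}$ cases. Since $1/\rho\ge(\log d)^{13}$, the total is $o(1)$.

*(iii) Let $M=\lceil\Lambda^{16}\rceil$. For every $a\in[-1,1]^N$ with $\|a\|_1\le B$, the edges $e'$ with $|\langle a,\sigma(e')\rangle|>\tau/2$ contain no forest with $M$ edges.*

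Fix a forest with $M$ edges and a sign for each edge, and set $y=M^{-1}\sum_{e'}\pm\sigma(e')$. The variables $\sigma_{e'}(z_j)$ along a forest are independent uniform signs. Call $j$ *exceptional* if $|y_j|>\tau/(4B)$. By (3) and Hoeffding's inequality, this has probability at most $\exp(-\Lambda^2)$, independently over $j$. By the Chernoff bound, the probability of at least $\tau/4$ exceptional indices is at most
$$\big(12N\exp(-\Lambda^2)/\tau\big)^{\tau/4}\le\exp(-\Lambda^{20}/4).$$
There are at most $(2d^2)^M\le\exp(\Lambda^{18})$ signed forests. So with probability $1-o(1)$, each has fewer than $\tau/4$ exceptional indices. Then $\langle a,y\rangle\le B\cdot\tau/(4B)+\tau/4=\tau/2$ for every admissible $a$. A forest violating (iii), signed according to $\langle a,\sigma(e')\rangle$, would contradict this.

Now assume (i)–(iii). Suppose $e$ and $e'$ become linked at time $t$, and let $s\le t$ be the latest checkpoint of $e$. By (6), $|\langle\chi_s(e),\chi_t(e')\rangle|>3\tau/4$. By (ii), $|\langle\chi_s(e),\sigma(e')\rangle|>\tau/2$.

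For a fixed checkpoint, (iii) shows that such edges $e'$ have a spanning forest with fewer than $M$ edges. They therefore have fewer than $2M$ endpoints. Hence $|V_N(e)|\le2M\Lambda^{16}\le\Lambda^{33}$. ∎

### D.3 Stopped likelihood ratios

For each planted set $\theta$, consider three conditions at time $t$:

- **(S1)** $\sum_{i\in\theta}\ell_t(i)>B$.
- **(S2)** Two distinct edges of $\theta$ are linked by time $t$.
- **(S3)** $T_0\le t$.

None holds at time 0, and each persists once it holds. Let $T_\theta$ be the first time one holds, or $N$ if none ever does. Write $\tilde L(\theta)=L_{T_\theta}(\theta)$.

Let $\mathcal G$ be the link relation at time $\min\{T_0-1,N\}$. Fix a coordinate $i$ belonging to one of the groups. For planted sets $\theta,\theta'$ containing $i$, let $U$ be the union of the edges of $\theta$ that are $\mathcal G$-linked to some edge of $\theta'$. Define $U'\subseteq\theta'$ symmetrically. Put
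$$W=U\setminus\{i\},\qquad W'=U'\setminus\{i\},\qquad Y(\theta,\theta')=\Lambda^{-2}+\frac{|W|+|W'|}{10}\log d .$$
The sets $W,W'$ are either both empty or both nonempty.

**Lemma D.3.** $\mathbb E_0\big[\tilde L(\theta)\tilde L(\theta')\exp(-Y(\theta,\theta'))\big]\le1$.

*Proof.* Let $t=\min\{T_\theta,T_{\theta'}\}\ge1$. At time $t-1$, no stopping condition holds for either set. One query changes a load by at most 1, and an inner product $\langle\chi(e),\chi(e')\rangle$ by at most 2. Consequently, at time $t$:

- Each of $\theta,\theta'$ has total load at most $B+k\le2B$.
- We have $|\langle\chi_t(e),\chi_t(e')\rangle|\le\tau+2$ for distinct edges within either set.
- The same bound holds for $e\subseteq\theta$ and $e'\subseteq\theta'$ that are not $\mathcal G$-linked.

Set $\delta=\rho^2r^4(\tau+2)\le\Lambda^{-2}/8$. For a subset $A$ of either planted set, put $v(A)=\rho\sum_{e\subseteq A}\chi_t(e)$. The squared norm of $\chi_t(e)$ is at most the load of the left endpoint of $e$. So, if $A$ has $b$ right coordinates,
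$$\|v(A)\|^2\le2\rho^2Bb+\delta=\tfrac b5\log d+\delta.\tag{7}$$
For $A=U$ we have $b\le|W|$, because a nonempty $U$ contains a left coordinate. The same holds for $U'$ and $W'$.

Write $\alpha=\alpha_t(\theta)$ and $\alpha'=\alpha_t(\theta')$. Every $\mathcal G$-linked pair $e\subseteq\theta$, $e'\subseteq\theta'$ has $e\subseteq U$ and $e'\subseteq U'$. Hence (7) gives
$$\langle\alpha,\alpha'\rangle\le\langle v(U),v(U')\rangle+\delta\le\frac{|W|+|W'|}{10}\log d+2\delta,\qquad \|\alpha\|^2,\|\alpha'\|^2\le\Lambda .$$
All entries of $\alpha,\alpha'$ have absolute value at most $\rho r^2\le1/4$. Using $\log(1+x)\le x$,
$$\log\frac{L_t(\theta)L_t(\theta')}{L_t(\theta,\theta')}\le\sum_j\frac{\alpha_j\alpha'_j}{1-\alpha_j-\alpha'_j}\le\langle\alpha,\alpha'\rangle+4\rho r^2\|\alpha\|\|\alpha'\|\le Y(\theta,\theta').$$
The last step uses $4\rho r^2\Lambda\le\Lambda^{-10}$. Thus, on every transcript,
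$$\tilde L(\theta)\tilde L(\theta')\exp(-Y)\le L_t(\theta,\theta')\cdot\frac{\tilde L(\theta)}{L_t(\theta)}\cdot\frac{\tilde L(\theta')}{L_t(\theta')}.$$
Given $\mathcal F_t$, one of the two ratios is identically 1, and the other has mean 1 by optional stopping. Finally, $\mathbb E_0L_t(\theta,\theta')=1$, again by optional stopping. ∎

### D.4 A self-bounding second moment

Keep $i$ fixed, and let $\nu_i$ be uniform on the planted sets containing $i$. For $W\subseteq[d]\setminus\{i\}$, define
$$\mu_i(\theta)=\nu_i(\theta)\tilde L(\theta),\qquad \mu_i[W]=\sum_{\theta\supseteq W}\mu_i(\theta),\qquad Z_i=\mu_i[\emptyset],\qquad S_s=\sum_{|W|=s}\mu_i[W]^2 .$$
Then $\mathbb E_0Z_i=1$ and $S_0=Z_i^2$.

**Lemma D.4.** $\mathbb E_0(Z_i-1)^2\le4\Lambda^{-2}$ *and* $\mathbb E_0S_2\le d^{-6/5}$.

*Proof.* Let $\lambda=d^{3/5}$ and $J=|\theta\cap\theta'|-1$. The binomial theorem gives
$$\Psi:=\sum_{\theta,\theta'}\mu_i(\theta)\mu_i(\theta')(1+\lambda)^J=\sum_{s\ge0}\lambda^sS_s .$$
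By Young's inequality with exponents $3/2$ and $3$,
$$(1+\lambda)^J\le\tfrac23(1+\lambda)^{3J/2}\exp(-Y)+\tfrac13\exp(2Y).\tag{8}$$
We sum each term against $\mu_i(\theta)\mu_i(\theta')$.

*First term.* Under $\nu_i\otimes\nu_i$, the overlap $J$ is binomial with parameters $2r-1$ and $1/D$. By Lemma D.3,
$$\mathbb E_0\sum_{\theta,\theta'}\mu_i(\theta)\mu_i(\theta')(1+\lambda)^{3J/2}\exp(-Y)\le\Big(1+\frac{3d^{9/10}}D\Big)^k\le\exp(6k^2d^{-1/10})\le\exp(\Lambda^{-2}).$$

*Second term.* Fix the transcript. Call nonempty sets $W,W'$ *related*, written $W\sim W'$, if they arise from some pair $\theta,\theta'$ as in Section D.3.

In that case, every element of $W'$ is an endpoint of an edge $\mathcal G$-linked to one of the at most $r^2$ edges in $W\cup\{i\}$. Given $W$, there are at most $r^2\Lambda^{33}\le\Lambda^{35}$ such endpoints. So $W$ is related to at most $\Lambda^{35s'}$ sets of size $s'$, and symmetrically for $W'$. Cauchy–Schwarz yields
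$$\sum_{\substack{W\sim W'\\|W|=s,\ |W'|=s'}}\mu_i[W]\mu_i[W']\le\Lambda^{35(s+s')/2}\sqrt{S_sS_{s'}} .$$

Pairs $\theta,\theta'$ producing a given $(W,W')$ have total weight at most $\mu_i[W]\mu_i[W']$. Pairs producing empty sets have total weight at most $S_0$. Hence
$$\begin{aligned}\exp(-2\Lambda^{-2})\sum_{\theta,\theta'}\mu_i(\theta)\mu_i(\theta')\exp(2Y)&\le S_0+\Big(\sum_{s\ge1}(\Lambda^{35}d^{2/5})^{s/2}\sqrt{S_s}\Big)^2\\&\le S_0+\sum_{s\ge1}(2\Lambda^{35}d^{2/5})^sS_s\ \le\ \Psi .\end{aligned}$$
The second step is Cauchy–Schwarz with weights $2^{-s}$. The third uses $2\Lambda^{35}\le d^{1/5}$.

*Conclusion.* With $x=\Lambda^{-2}$, inequality (8) now gives
$$\mathbb E_0\Psi\le\tfrac23\exp(x)+\tfrac13\exp(2x)\,\mathbb E_0\Psi .$$
Since $\Psi$ is bounded, we may rearrange to get $\mathbb E_0\Psi\le2\exp(x)/(3-\exp(2x))\le1+4x$. Both claims follow from $\Psi\ge Z_i^2+\lambda^2S_2$ and $\mathbb E_0Z_i=1$. ∎

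### D.5 Stopping is rare

Let $\mathbb P$ be the true joint law of $\theta$ and the transcript. It has density $L_N(\theta)$ with respect to the product of the uniform prior and $\mathbb P_0$. Let $\mathbb Q$ be the probability law with density $\tilde L(\theta)$.

Let $H$ be the event that $\hat w_\theta\ne0$ or that one of (S1)–(S3) holds at time $N$. The two densities agree outside $H$, so $\mathbb P(H)=\mathbb Q(H)$. It suffices to bound $\mathbb Q(H)$.

Each of the $2rD$ grouped coordinates lies in $\theta$ with prior probability $1/D$. For any $\mathcal F_N$-measurable $f_i\in[0,1]$, Lemma D.4 therefore gives
$$\mathbb E_{\mathbb Q}\sum_{i\in\theta}f_i=\frac1D\sum_i\mathbb E_0[Z_if_i]\le\frac1D\,\mathbb E_0\sum_if_i+\frac{2k}\Lambda,\tag{9}$$
where $2k/\Lambda=2/\log d=o(1)$. We treat the four parts of $H$ in turn.

*The output.* Take $f_i=\mathbb I[\hat w_i\ne0]$ in (9). Then $\mathbb Q(\hat w_\theta\ne0)\le k/D+o(1)=o(1)$.

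*Condition (S1).* Take $f_i=\min\{1,\ell_N(i)/B\}$. Condition (S1) implies $\sum_{i\in\theta}f_i\ge1$. By Lemma D.1, its probability is at most $8N/(DB)+o(1)\le0.08+o(1)$.

*Condition (S3).* The transcript has $\mathbb Q$-density equal to the average of $Z_i$ over one group. By Lemmas D.2 and D.4, $\mathbb Q(T_0\le N)\le\mathbb P_0(T_0\le N)+2/\Lambda=o(1)$.

*Condition (S2) without (S3).* Here $\theta$ contains distinct coordinates $i,l,l'$ such that $\{i,l\}$ is an edge and $l'\in V_N(\{i,l\})$. For fixed $i$ and a transcript with $T_0>N$, there are at most $d\Lambda^{33}$ such sets $\{l,l'\}$. By Cauchy–Schwarz, their weights $\mu_i[\{l,l'\}]$ sum to at most $(d\Lambda^{33}S_2)^{1/2}$. Sum over $i$ with weight $1/D$, and apply Jensen's inequality and Lemma D.4. The probability is at most
$$k\,(\Lambda^{33}d^{-1/5})^{1/2}\le\Lambda^{-5/2}=o(1).$$

Altogether, $\mathbb P(\hat w_\theta\ne0)\le0.08+o(1)\le1/10$. Averaging over the seed and the negative examples proves Proposition 2. ∎

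## E Proofs of Section 4

### E.1 Proof of Theorem 1

**(i)** Set $\rho=4\varepsilon/(c_0k)$, which is at most $\Lambda^{-13}$ for large $d$. The budget in Proposition 2 is then a constant multiple of $kd\log d/\varepsilon^2$. Hence some $\theta$ has $\hat w_\theta=0$ with probability at least $9/10$. By Proposition 1, the instance is well conditioned, and such an output is suboptimal by at least $4\varepsilon$ for both objectives.

**(ii)** The algorithm makes $2md$ queries. By Lemma B.1 and Markov's inequality, the relevant deviation, $\delta_1$ or $\delta_2$, is at most $\varepsilon/20$ with probability at least $9/10$. The AUC error is then at most $2\delta_1$. Since $F(0)=\hat F(0)=1$, the sparse minimizers of $F$ and $\hat F$ have norm at most 3. The error in $F$ is therefore at most $20\delta_2\le\varepsilon$. ∎

### E.2 Proof of Corollary 1

Let $\varepsilon'=\max\{\varepsilon,C\sqrt{\Lambda/n}\}$. Since $n\ge\Lambda^{30}$, we have $\varepsilon'\le\Lambda^{-14}$ for large $d$. Draw $\theta$ uniformly, and draw the training set from (2) with $\rho=4\varepsilon'/(c_0k)$.

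For large $C$, Lemma B.1 gives $\delta_1,\delta_2\le\varepsilon'/20$ with probability at least $0.99$. For small $c$, Proposition 2 gives $\hat w_\theta=0$ with probability at least $0.9$. We can therefore fix $\theta$ and a training set satisfying the deviation bounds, on which $\hat w_\theta=0$ with probability at least $4/5$.

Part (a) follows from Proposition 1(a) and the identity $u^\top\nabla^2F_nu=F_n(u)+F_n(-u)-2$.

For part (b), suppose $\hat w_\theta=0$. The gap in $\mathrm{AUC}_n$ is at least $4\varepsilon'-2\delta_1>\varepsilon$. On $k$-sparse vectors of norm at most 3 we have $|F_n-F|\le\varepsilon'/2$, and on all other $k$-sparse vectors $F_n>1$. Thus
$$F_n(\hat w)\ge\tfrac23-\tfrac{\varepsilon'}2,\qquad F_n(w^\circ)\le\tfrac23-\Gamma+\tfrac{\varepsilon'}2 .$$
Since $\Gamma\ge4\varepsilon'$, the gap in $F_n$ also exceeds $\varepsilon$.

Any sparse minimizer $w^*$ of $F_n$ has norm at most 3, so $F(w^*)\le2/3-\Gamma+\varepsilon'\le2/3-\Gamma/2$. Proposition 1(b) then gives
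$$\|\hat w-w^*\|^2\ge\|w^*_\theta\|^2\ge\frac{\pi\Gamma}{4\rho r}=\frac r{9k}\ge\frac1{27}.$$

For the converse, either read all $2nd$ features or run Algorithm 1 on the two empirical class distributions, whichever is cheaper. ∎

### E.3 Proof of Proposition 3

We follow the change-of-measure approach of Arias-Castro et al. (2013). Take $k$ groups of size $D=\lfloor d/k\rfloor\ge100$. Independently in each group, mark one uniform coordinate with probability $0.9$, and otherwise mark none. Let $\theta$ be the marked set. For $0<\gamma\le1/2$, put
$$a=(\mathbf 1+\gamma\mathbf 1_\theta)/\sqrt k,\qquad \phi^+\sim\mathcal N(a,I),\qquad \phi^-\sim\mathcal N(0,I).$$
By (5), this instance is well conditioned. On a support $T$, the best AUC is $\Phi(\|a_T\|/\sqrt2)$ and the least $F$ is $2/(2+\|a_T\|^2)$. The maximum of $\|a_T\|^2$ over $|T|\le k$ lies in $[1,9/4]$, and each marked coordinate missed by $T$ costs at least $2\gamma/k$ from it. An output missing at least $k/2$ marks therefore has error at least $c\gamma$ for both objectives.

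Suppose the algorithm makes $N$ queries, and let $T$ be its output support. Negative examples carry no information. By orthogonalization, we may take each query $u_t$ to a positive example to be a unit vector orthogonal to earlier queries on that example. Given $\theta$ and the past, its answer has law $\mathcal N(\langle u_t,a\rangle,1)$.

Let $P_{g,0}$ and $P_{g,i}$ be the laws of the run when group $g$ is unmarked or has mark $i$. Convexity and the chain rule give
$$\mathrm{KL}(P_{g,0}\,\|\,P_{g,i})\le\frac{\gamma^2}{2k}\,\mathbb E_{g,0}\sum_tu_{t,i}^2 .$$
For nonnegative variables, $\mathbb E_{g,0}\le10\,\mathbb E$. So the average divergence over $g$ and $i$ is at most $5\gamma^2N/(k^2D)$, and the average of $P_{g,0}(i\in T)$ is at most $10/D\le0.1$.

If $N\le k^2D/(250\gamma^2)$, Pinsker's inequality shows that the average of $P_{g,i}(i\in T)$ is at most $0.2$. Then $\mathbb E|\theta\setminus T|\ge0.72k$. Since $|\theta\setminus T|\le k$, it is at least $k/2$ with probability at least $0.44>1/3$. Taking $\gamma=C\varepsilon$ completes the proof. ∎
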